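# Trading Expert Verifications for Adaptive Crowdsourced Comparisons in Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sorting in the just noticeable difference (JND) model of Vitercik, Zampetakis, and Zhang. The values of $n$ elements are a permutation of $1,\dots,n$. A crowd compares two elements correctly if their values differ by more than a known threshold $\delta\ge1$, and tosses a fair coin otherwise. An expert is always right. Their algorithm has the crowd compare every pair repeatedly and then economizes on expert verifications. We charge for both kinds of query and allow both to be adaptive.

We prove that, for every $\delta\le n$, an algorithm that never errs and uses $v$ verifications in expectation needs at least
$$\max\{0,\ n\log_2 n-v,\ n\log_2(n/\delta)+\rho\,(n\log_2\delta-v)\}-O(n)$$
crowd comparisons in expectation, where $\rho=\log_{5/4}2\approx3.106$. For $\delta<n/2$, we match this bound to within $O(n+\delta\log\delta)$. Thus the entire trade-off is determined up to an additive $O(n)$ when $\delta\le n/\log n$. For every $\delta<n/2$, an expected $O(n\log n)$ crowd comparisons suffice to sort without error and without the expert.

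## 1 Introduction

Rankings are often assembled from pairwise judgments made by many inexpensive workers. Workers can order items of very different quality, but they guess when the items are similar. Repeating such a question does not help, so it is natural to refer the difficult comparisons to an expert.

Vitercik, Zampetakis, and Zhang [15] formalized this setting using the just noticeable difference of psychophysics. Their algorithm, CandidateSort, receives $r$ crowd comparisons of every pair and sorts with $O(n\delta2^{-r})$ expected verifications. Their lower bound exhibits input graphs on which verifications are unavoidable.

Neither result charges for the crowd. The guarantee of a constant number of verifications, for example, takes $\Theta(n^2\log n)$ crowd comparisons. This leaves open how much crowd work is really needed, and how much of it one verification can save.

### 1.1 Our Contribution

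We answer both questions, with exact leading constants when $\delta=o(n)$. The answer separates sorting into two tasks. Locating every element to within $O(\delta)$ positions takes about $n\log(n/\delta)$ queries, and here the expert is no better than the crowd. The remaining $n\log\delta$ bits cost one verification each, or $\rho\approx3.106$ crowd comparisons each. Our lower bound shows that these costs add up, however an algorithm interleaves the tasks. All logarithms are in base 2.

#### 1.1.1 Our Model

We use the JND model of [15, Section 3.2], in which the values are $1,\dots,n$. There are two sources of information.

**Crowd comparisons.** The answer is correct if the two values differ by more than $\delta$, and is an independent fair coin toss otherwise.

**Verifications.** The answer is always correct.

The one change is that the algorithm chooses its crowd comparisons as it goes. Every algorithm for the original model is also an algorithm for ours.

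#### 1.1.2 Our Results

Let $\rho=1/\log(5/4)$ and
$$f(v)=\max\{0,\ n\log n-v,\ n\log(n/\delta)+\rho\,(n\log\delta-v)\}.$$
This function has slope $-\rho$ up to $v=n\log\delta$, and then slope $-1$ up to $v=n\log n$.

1. **Sorting without the expert.** For $\delta<n/2$, our algorithm SweepSort never errs, uses no verifications, and makes $f(0)+O(n+\delta\log\delta)$ expected crowd comparisons (Theorem 7).
2. **The full trade-off.** For $\delta<n/2$ and every $v\ge0$, an expected $f(v)+O(n+\delta\log\delta)$ crowd comparisons suffice alongside $v$ expected verifications (Theorem 8).
3. **Lower bound.** For every $\delta\le n$, an expected $f(v)-O(n)$ crowd comparisons are necessary. A run on a random input that improves on this bound and outputs the right order has probability $e^{-\Omega(n/\log n)}$ (Theorem 10).

For example, when $\delta=\lfloor\sqrt n\rfloor$, the optimal cost of sorting with the crowd alone is $\frac{1+\rho}{2}n\log n\pm O(n)$. When $\delta=\Theta(n)$ and $\delta<n/2$, we determine that cost only up to a constant factor.

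| Algorithm | Expected crowd comparisons | Expected verifications |
|---|---|---|
| CandidateSort [15] | $r\binom n2$ | $O(n\delta2^{-r})$ |
| Bai and Coester [5] | $O(n\log n)$ | $O(n\log2\delta)$ |
| Proof of Theorem 8 | $n\log(n/\delta)+O(n)$ | $n\log\delta+O(n)$ |
| SweepSort ($\delta<n/2$) | $n\log(n/\delta)+\rho n\log\delta+O(n+\delta\log\delta)$ | $0$ |

Our main tool for the lower bound also applies to noiseless sorting. On all but a $2^{-n}$ fraction of inputs, a deterministic comparison sort makes at least $n\log(n/d)-O(n)$ comparisons between elements more than $d$ ranks apart (Proposition 13).

### 1.2 Related Work

Besides [15], the closest work is that of Bai and Coester [5], who sort with "dirty" and "clean" comparisons. Their general theorem gives the second row of the table. Their method of saving clean comparisons by majority vote gives no saving on fair coin tosses. Ajtai et al. [3] and Acharya et al. [1] sort approximately when close comparisons are adversarial. We use the observation from [1] that quicksort misorders only elements whose values differ by at most $2\delta$. Anagnostopoulos et al. [4] combine crowds and experts to find a maximum.

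When every comparison errs with one fixed probability below $1/2$, Feige et al. [7] found the order of growth of the cost of sorting, and Gu and Xu [10] found its leading constant. In our model, comparing neighbors directly reveals nothing. The useful information comes from the sharp change in behavior at distance $\delta$. Janssen and Smith [12] exploit a similar boundary to order the vertices of a random graph approximately.

The constant $\log(5/4)$ is the capacity of the Z-channel with crossover probability $1/2$. Querying a posterior quantile goes back to Horstein [11] and to Burnashev and Zigangirov [6]. Gretta and Price [9] relate noisy binary search to the capacity of an asymmetric channel and prove a strong converse. We adapt these ideas, adding a stopping rule that gives zero error with constant overhead per element.

Munro and Raman [13] (see also [16]) bound the total number of three-way comparisons needed to sort a multiset. We need a different kind of bound, in which comparisons between nearby elements are free. Its proof uses a log-concavity property that is familiar from random surfaces [14].

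## 2 Model

There is a set $S$ of $n\ge2$ elements and an unknown bijection $\ell:S\to[n]$. We write $z_i$ for the element of value $i$. The integer $\delta\in[n]$ is known. The *gap* of a pair $x,y$ is $|\ell_x-\ell_y|$, and the pair is *close* if its gap is at most $\delta$.

A crowd comparison of a close pair is won by a uniformly random member, independently of everything else. All other crowd comparisons, and all verifications, are won by the larger element. For convenience, comparing an element with itself means tossing a fair coin.

Algorithms may be randomized and adaptive. We write $M$ and $V$ for the numbers of crowd comparisons and verifications in a run. A run is *correct* if it halts and outputs $\ell$.

**Definition 1.** An algorithm is *exact* if, for every $\ell$, its run is correct with probability 1. We let $m^*(v)$ be the infimum of those $m$ for which some exact algorithm has $\mathbb E M\le m$ and $\mathbb E V\le v$ for every $\ell$.

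Although a crowd answer can be wrong, it always certifies an inequality.

**Fact 2.** In a crowd comparison, $y$ can beat $x$ if and only if $\ell_x\le\ell_y+\delta$. In that case $y$ wins with probability at least $1/2$.

If $\delta\ge n/2$, two middle elements are close to every element, so the crowd alone cannot sort. Our upper bounds therefore assume $n\ge2\delta+1$. All implied constants are absolute.

## 3 Results

Section 3.1 presents SweepSort, and Section 3.2 derives the upper bound for every verification budget. Section 3.3 proves the lower bound and can be read independently.

### 3.1 SweepSort Algorithm

Like CandidateSort, our algorithm extends a sorted prefix. It uses the last $\delta$ elements of the prefix as a ruler for the next $\delta$ elements. Three preparatory steps are needed, whose proofs are in Appendix A. None of them uses verifications or ever returns a wrong answer.

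**Lemma 3 (Coarse list).** For some $D=O(\delta)$, an expected $n\log(n/\delta)+O(n)$ crowd comparisons produce a list in which each element is preceded by at most $D$ larger elements and followed by at most $D$ smaller ones. In particular, its position differs from its value by at most $D$.

**Lemma 4 (First elements).** Let $n\ge2\delta+1$. Given the coarse list, $z_1,\dots,z_{2\delta+1}$ can be identified with $O(\delta\log2\delta)$ expected crowd comparisons.

**Lemma 5 (Next block).** Let $\delta\le t<n$ and $k=\min\{\delta,n-t\}$. Given the coarse list and $z_1,\dots,z_t$, the unordered set $B=\{z_{t+1},\dots,z_{t+k}\}$ can be identified with $O(\delta\log2\delta)$ expected crowd comparisons. If $t+4\delta\le n$, then $O(\delta)$ suffice.

> **Algorithm 1: SweepSort**
>
> 1. Build the coarse list (Lemma 3).
> 2. Identify $z_1,\dots,z_{2\delta+1}$ (Lemma 4), and set $t\leftarrow2\delta+1$.
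> 3. While $t<n$: find the next block $B$ (Lemma 5), order it (Algorithm 2), and set $t\leftarrow t+|B|$.

It remains to order a block. For $x\in B$, let $a_x=\ell_x-t\in[k]$. To *probe* $x$ at $\theta\in[k]$, we have the crowd compare $x$ with $z_{t-\delta+\theta}$. The probe *hits* if $x$ loses. This happens with probability $1/2$ if $a_x\le\theta$, and never otherwise. A probe at $0$ is a miss by convention.

Each $x$ runs its own search. The search maintains the posterior $w=(w_1,\dots,w_k)$ of $a_x$, computed from a uniform prior and its own probes only. Let $u_x$ be the least $\theta$ that has produced a hit, or $k$ if there is none. Then $a_x\le u_x$, and $w$ has support $[u_x]$. The next probe is chosen by the first rule that applies.

- **Resting:** if $w_{u_x}>0.1$, probe at $u_x-1$.
- **Heavy:** if some $w_j>0.1$, probe at the least such $j$.
- **Light:** probe at the least $\theta$ with $w_1+\dots+w_\theta\ge0.4$.

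> **Algorithm 2: Ordering a block**
>
> Repeat the first step that applies.
>
> 1. If some search is not resting, make its next probe.
> 2. If $u_x=u_y$ for some $x\ne y$, make the next probe of both searches.
> 3. Output $a_x=u_x$ for every $x\in B$, and stop.

**Lemma 6.** Algorithm 2 never errs, and it makes at most $\rho k\log k+O(k)$ probes in expectation.

*Proof.* At termination the $u_x$ are distinct members of $[k]$, so $\sum u_x=\sum a_x$. Since $a_x\le u_x$ for every $x$, the output is correct.

Call a search *loose* while $a_x<u_x$. In step 2, at least one of the two searches is loose. The cost is therefore at most the number of light and heavy probes, plus twice the number of loose resting probes.

Draw each search's coins in advance, and count these probes as if every search ran forever. The law of this infinite run depends only on $a_x$, which takes each value in $[k]$ once. So it suffices to bound the expected counts for a single search with a uniformly random target $a$. For that search, $w$ is the true posterior. Write $u$ for its upper bound.

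*Heavy probes.* A heavy probe is made at some $j<u$. With conditional probability at least $0.05$, we have $a=j$ and the probe hits, so the search stops being loose. This can happen only once. The expected number of heavy probes is thus at most 20.

*Resting probes.* A miss at $u-1$ cannot decrease $w_u$, so a spell of resting lasts until the next hit. When a spell starts, $a=u$ with conditional probability at least $0.1$, in which case the spell never ends. There are therefore at most 10 spells in expectation. A loose spell has expected length 2, so there are at most 20 loose resting probes in expectation.

*Light probes.* Let
$$\Phi(w)=\sum_iw_i\log w_i+4\sum_iw_i^2\in[-\log k,\,4].$$
The posterior is a martingale and $\Phi$ is convex, so no probe decreases $\Phi$ in expectation.

At a light probe, put $p=w_1+\dots+w_\theta$. Then $0.4\le p\le0.4+w_\theta\le0.5$. The first sum in $\Phi$ grows in expectation by the mutual information $I(p)=h(p/2)-p$, where $h$ is the binary entropy. We have $I(0.4)=1/\rho$ and $I'(0.4)=0$. On $[0.4,0.5]$, we also have $I''(p)=-1/(p(2-p)\ln2)\ge-2.4$. Hence
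$$I(p)\ge1/\rho-1.2\,w_\theta^2.$$

The weight $w_\theta$ becomes $w_\theta/p$ with probability $p/2$, and $w_\theta/(2-p)$ otherwise. Its expected square becomes $w_\theta^2/(p(2-p))\ge\frac43w_\theta^2$. No other square decreases in expectation. So the second term of $\Phi$ grows by at least $\frac43w_\theta^2$, and $\Phi$ grows by at least $1/\rho$, in expectation. The expected number of light probes is at most $\rho(\log k+4)$. ∎

**Theorem 7 (Sorting with the crowd alone).** For $1\le\delta<n/2$, SweepSort is exact, uses no verifications, and satisfies
$$\mathbb EM\le n\log(n/\delta)+\rho\,n\log\delta+O(n+\delta\log\delta).$$

*Proof.* No step errs, and each has finite expected cost. There are at most $n/\delta$ blocks, and at most four of them have $t+4\delta>n$. By Lemmas 4 and 5, finding the first elements and all the blocks costs $O(n+\delta\log\delta)$. By Lemma 6, ordering the blocks costs at most $\rho n\log\delta+O(n)$. Adding the cost in Lemma 3 gives the bound. ∎

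### 3.2 Using Verifications

**Theorem 8 (Upper bound for every budget).** For $1\le\delta<n/2$ and $v\ge0$,
$$m^*(v)\le f(v)+O(n+\delta\log\delta).$$

*Proof.* The function $f$ is piecewise linear, with corners at $0$, $n\log\delta$, and $n\log n$. We give an exact algorithm for each corner.

At $0$, use SweepSort. At $n\log n$, use merge sort with verifications. At $n\log\delta$, build the coarse list and insert its elements, in list order, into a sorted list. Each new element belongs in one of the last $D+1$ slots, so binary search places it with $\lceil\log(D+1)\rceil$ verifications. This algorithm uses $n\log(n/\delta)+O(n)$ expected crowd comparisons, and at most $n\log\delta+Cn$ verifications for some constant $C$.

Let $v'=\min\{n\log n,\max\{0,v-Cn\}\}$. Express $v'$ as a convex combination of two adjacent corners, and choose between their algorithms with the corresponding probabilities. This uses at most $v$ verifications and at most $f(v')+O(n+\delta\log\delta)$ crowd comparisons in expectation. Finally, $f(v')\le f(v)+\rho Cn$. ∎

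Adaptive use of the crowd is essential for eliminating the expert at this cost.

**Proposition 9.** Suppose an exact algorithm selects its $m$ crowd comparisons before seeing any answer. If $\ell$ is uniformly random, then $\mathbb EV\ge n-1-4m/n$.

*Proof.* Exchange the values of $z_i$ and $z_{i+1}$. The only close pairs that can cease to be close are $\{z_{i-\delta},z_i\}$ and $\{z_{i+1},z_{i+1+\delta}\}$. If the crowd sees neither pair, all its answers remain possible after the exchange, so the algorithm must verify $\{z_i,z_{i+1}\}$. Each of the two pairs is selected with probability at most $m/\binom n2$. Summing over $i$ gives the bound. ∎

### 3.3 Lower Bound

Throughout this section, $\ell$ is uniformly random and the algorithm is arbitrary. It need not be exact.

**Theorem 10 (Lower bound).** Let $1\le\delta\le n$. The probability that the run is correct and
$$M<f(V)-125n$$
is at most $4e^{-n/(8\log n)}$. Consequently, $m^*(v)\ge f(v)-O(n)$ for every $v\ge0$.

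We bound the queries of large gap and of small gap separately, and then add the bounds. Large gaps are the harder part. If queries of small gap are not counted, then finding that a pair is unexpectedly close can reveal many bits at no cost. We show that an algorithm can gain only $O(n)$ in this way.

Call a function $g:\mathbb Z^S\to\mathbb R_{\ge0}$ *admissible* if it has the form
$$g(a)=\mathbf 1\big[a\in[K]^S\big]\prod_t\phi_t(a_{x_t}-a_{y_t}),$$
where the product is finite and each $\phi_t$ is a nonnegative log-concave function on $\mathbb Z$ whose support is an interval. Our first lemma says that if a difference is likely to take one particular value, then it is usually near that value.

**Lemma 11.** Let $g$ be admissible, let $x\ne y$, and let $c\in\mathbb Z$. Let $G_d$ be the total weight of the points with $a_x-a_y-c=d$, and let $G=\sum_dG_d$. Then
$$\sum_dG_d\,(1+|d|)^{-1/2}\ge\sqrt{G_0G}.$$

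*Proof.* Add a coordinate $o$ and put $\tilde g(a)=g\big((a_u-a_o)_{u\in S}\big)$. This is a product of log-concave functions of coordinate differences. It is unchanged when a constant is added to all coordinates.

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Replacing $a,a'$ by $a\vee a',a\wedge a'$ replaces the two values of any coordinate difference by two values that lie between them and have the same sum. Hence
$$\tilde g(a)\tilde g(a')\le\tilde g(a\vee a')\,\tilde g(a\wedge a').$$
The Ahlswede–Daykin theorem [2] extends this inequality to finite sets: $\tilde g(A)\tilde g(A')\le\tilde g(A\vee A')\,\tilde g(A\wedge A')$. Here the weight of a set is the sum of the weights of its points, and $A\vee A'$ and $A\wedge A'$ consist of all pairwise maxima and minima.

Let $L(p,q)$ be the set of points with $a_x=c+p$ and $a_y=q$. It has finitely many points of positive weight, and its total weight is $G_{p-q}$. Take integers $i,j$ with $ij\ge0$, and apply the inequality to $L(i+j,0)$ and $L(i,i)$. Their maxima and minima lie in $L(i+j,i)$ and $L(i,0)$, in one order or the other. Therefore
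$$G_{i+j}G_0\le G_iG_j.$$

Each integer $d$ equals $i+j$ for exactly $1+|d|$ such pairs. Summing gives $G_0\sum_d(1+|d|)G_d\le G^2$. If $G_0=0$, the lemma is trivial. Otherwise, under the distribution $G_d/G$, the mean of $1+|d|$ is at most $G/G_0$. Jensen's inequality for $s\mapsto s^{-1/2}$ completes the proof. ∎

A *difference tree* is a ternary decision tree on inputs $a\in[K]^S$. Each internal node specifies $x\ne y$ and $c\in\mathbb Z$, and branches on the sign of $d=a_x-a_y-c$. Let
$$\psi(d)=1-(1+|d|)^{-1/2}.$$
For an input $a$ that reaches a leaf, let $W(a)$ be the product of $\psi(d)/2$ over the nodes on its path at which $d\ne0$. The next lemma is a Kraft-type inequality in which the outcome $d=0$ is free.

**Lemma 12.** If the points of $\mathcal G\subseteq[K]^S$ reach distinct leaves of a difference tree, then
$$\sum_{a\in\mathcal G}\sqrt{W(a)}\le2^nK^{n/2}.$$

*Proof.* Fix a node $\nu$. Let $g_\nu(a)=0$ if $a$ does not reach $\nu$. Otherwise, let $g_\nu(a)$ be the product of $\psi(d)$ over the earlier nodes of the path at which $d\ne0$. The functions $\psi(d)\mathbf 1[d>0]$, $\psi(d)\mathbf 1[d<0]$, and $\mathbf 1[d=0]$ are log-concave, so $g_\nu$ is admissible.

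Let $G$ be the total weight of $g_\nu$, and let $e$ be the number of nonzero outcomes on the path to $\nu$. Form a graph on $S$ from the pairs that had outcome zero, and let $\kappa$ be its number of components. Define
$$\Psi(\nu)=2^{\kappa-e/2}\sqrt G.$$
We claim that $\Psi(\nu)$ is at least the sum of $\Psi$ over the children of $\nu$.

If the pair at $\nu$ lies in one component, then $d$ is constant on the inputs that reach $\nu$. At most one child has positive weight, and the claim is immediate.

Otherwise, the zero outcome reduces $\kappa$ by one. The zero child has weight $G_0$, in the notation of Lemma 11. The weights $G_+$ and $G_-$ of the other children satisfy
$$G_++G_-=\sum_dG_d\,\psi(d)\le G-\sqrt{G_0G}\le\Big(\sqrt G-\tfrac12\sqrt{G_0}\Big)^2.$$
It follows that
$$\sqrt{G_+/2}+\sqrt{G_-/2}+\tfrac12\sqrt{G_0}\le\sqrt{G_++G_-}+\tfrac12\sqrt{G_0}\le\sqrt G,$$
which is the claim.

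At the root, $\Psi=2^nK^{n/2}$. At the leaf reached by $a$, we have $\Psi\ge\sqrt{W(a)}$. Applying the claim along the finitely many paths of $\mathcal G$ proves the lemma. ∎

Let $F(q)$ be the number of queries, of either kind, whose gap exceeds $q/2$.

**Proposition 13 (Large gaps).** Let $q\ge2\delta+1$ be odd. The probability that the run is correct and $F(q)<n\log(n/q)-106n$ is at most $2^{-n}$.

*Proof.* Fix the algorithm's random bits. Also fix a sequence of coins, of which the $t$-th decides the $t$-th query if that query is a crowd comparison of a close pair. The run is now a function of $\ell$.

*Step 1: a weighted count.* If the $t$-th query concerns $x,y$, let $d_t$ be the integer nearest to $(\ell_x-\ell_y)/q$. There are no ties, because $q$ is odd. Put
$$X(q)=\sum_{t:\,d_t\ne0}\big(1+4|d_t|^{-1/2}\big).$$
We show that
$$\Pr\big[\text{correct and }X(q)\le n\log(n/q)-12n\big]\le4^{-n}.\tag{1}$$
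This is trivial for $q>n$, so assume $q\le n$.

Let $K=\lceil n/q\rceil$, and write $\ell_x=q(a_x-1)+b_x$ with $a_x\in[K]$ and $b_x\in[q]$. Fix the vector $b$. Then $d_t=a_x-a_y-c$, where $c$ depends only on $b_x$ and $b_y$.

If $d_t\ne0$, the gap exceeds $\delta$, and the sign of $d_t$ gives the answer to the query. If $d_t=0$, then $\ell_x-\ell_y=qc+b_x-b_y$ is known, and the answer is again determined. So a difference tree on $a$ simulates the algorithm. Different inputs with correct runs reach different leaves.

For $d\ne0$, we have
$$\frac1{\psi(d)}=1+\frac1{\sqrt{1+|d|}-1}\le1+\frac1{(\sqrt2-1)\sqrt{|d|}}.$$
Hence $-\log\psi(d)\le4|d|^{-1/2}$, and $W(a)\ge2^{-X(q)}$. Summing Lemma 12 over the $q^n$ choices of $b$ gives
$$\sum_{\ell\text{ with a correct run}}2^{-X(q)/2}\le\big(2q\sqrt K\big)^n.$$
Since $qK\le2n$, the number of such $\ell$ with $X(q)\le n\log K-12n$ is at most
$$(2qK)^n\,2^{-6n}\le(n/16)^n\le4^{-n}\,n!.$$
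This proves (1).

*Step 2: removing the weights.* Let $q_j=3^jq$ and $F_j=F(q_j)$. At most $n$ of the $q_j$ are at most $n$. By (1), outside an event of probability $n4^{-n}\le2^{-n}$, every correct run satisfies
$$X(q_j)>n\log(n/q_j)-12n\qquad\text{for all }j\ge0.$$
For such a run, choose $j\ge0$ to minimize $F_j+2nj$. Then, for every $i\ge0$,
$$F_{j+i}-F_{j+i+1}\le F_j-F_{j+i+1}\le2n(i+1).$$
The queries counted on the left have gap greater than $3^iq_j/2$. At scale $q_j$, they therefore have $|d_t|\ge(3^i+1)/2\ge2^i$. Hence
$$X(q_j)\le F_j+8n\sum_{i\ge0}(i+1)2^{-i/2}\le F_j+94n.$$
Using the choice of $j$ once more, together with $\log3<2$, we obtain
$$F_0\ge F_j+2nj>n\log(n/q_j)-106n+2nj\ge n\log(n/q)-106n.\qquad∎$$

We turn to small gaps. Divide $[n]$ into consecutive *bands* of $\delta$ values, with the last band possibly shorter. Let $M'$ count crowd comparisons between adjacent bands, and let $V'$ count verifications within a band.

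**Proposition 14 (Small gaps).** The probability that the run is correct and $M'/\rho+V'<n\log\delta-5n$ is at most $2^{-n}+e^{-n/(8\log n)}$.

*Proof.* Condition on the algorithm's random bits and on the band of every element. Then $\ell$ is uniform on a set $\mathcal L$. A band of size $s$ has $s!\ge\delta^se^{-\delta}$ orderings, so
$$|\mathcal L|\ge\delta^ne^{-\delta\lceil n/\delta\rceil}\ge(\delta/8)^n.$$

For a query counted by neither $M'$ nor $V'$, the distribution of the answer is the same for all $\ell\in\mathcal L$. Define a reference law $R$ on transcripts that answers those queries with that distribution. Under $R$, a verification within a band is a fair coin toss. A crowd comparison between adjacent bands is won by the element of the lower band with probability $1/5$. The law $R$ does not depend on $\ell$.

Let $P_\ell$ be the true law, and consider the ratio $P_\ell/R$ along a transcript that is possible under $\ell$. Each verification within a band contributes a factor of 2. A crowd comparison between adjacent bands contributes $5/4$ if the pair is not close. If the pair is close, it contributes $5/2$ or $5/8$, each with probability $1/2$. Thus
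$$\log(P_\ell/R)=M'/\rho+V'+Z,$$
where $Z$ is the position of a simple random walk after at most $M'$ steps.

Let $\lambda=n\log\delta-4n$. Since the output is a function of the transcript,
$$\frac1{|\mathcal L|}\sum_{\ell\in\mathcal L}P_\ell\big[\text{output is }\ell,\ \log(P_\ell/R)\le\lambda\big]\le\frac{2^\lambda}{|\mathcal L|}\sum_{\ell\in\mathcal L}R[\text{output is }\ell]\le2^{-n}.$$

Outside this event, a correct run with $M'/\rho+V'<n\log\delta-5n$ has $Z>n$. It also has $M'\le4n\log n$, because $\rho<4$. By Hoeffding's maximal inequality, the walk exceeds $n$ within that many steps with probability at most $e^{-n/(8\log n)}$. ∎

*Proof of Theorem 10.* Take $q=4\delta+1$. The queries counted by $M'$ and $V'$ have gap less than $2\delta$, so $F(q)$ counts none of them. Outside the events in Propositions 13 and 14, a correct run therefore has
$$M+\rho V\ge F(q)+M'+\rho V'\ge n\log(n/\delta)+\rho n\log\delta-125n.$$

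With all coins fixed, the algorithm is a binary decision tree. So the probability of a correct run with $M+V\le\log n!-n$ is at most $2^{-n}$. Outside this event as well, $M+V\ge n\log n-3n$.

These two inequalities and $M\ge0$ give $M\ge f(V)-125n$. The exceptional events have total probability at most $\varepsilon=4e^{-n/(8\log n)}$.

For an exact algorithm, it follows that $\mathbb EM\ge\mathbb Ef(V)-125n-\varepsilon f(0)$. Here $\varepsilon f(0)=O(n)$. Since $f$ is convex and nonincreasing, $\mathbb EV\le v$ implies $\mathbb Ef(V)\ge f(v)$. ∎

**Corollary 15.** The following bounds hold uniformly in $v\ge0$.

1. If $\delta<n/2$ and $\delta\le n/\log n$, then $m^*(v)=f(v)\pm O(n)$.
2. If $\delta=o(n)$, then $m^*(v)=f(v)\pm o(n\log n)$.

Moreover, $m^*(0)=\Theta(n\log n)$ whenever $\delta<n/2$.

## 4 Conclusion

For $\delta\le n/\log n$, we determined the trade-off between adaptive crowd comparisons and expert verifications in the JND model up to an additive $O(n)$. Within that error, each of the first $n\log\delta$ verifications saves $\log_{5/4}2$ crowd comparisons, and each further verification saves one until the crowd is no longer needed.

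The leading constant for $\delta=\Theta(n)$ remains open, because starting and ending our sweep then costs $\Theta(n\log n)$. Our algorithm also relies on evenly spaced values and a sharp threshold, and its lower-order constants are large. It would be interesting to find the trade-off when the crowd's accuracy changes gradually with the gap.

## A Appendix

We first show how to find an element of roughly a given rank. For $x\in P\subseteq S$, define its *score* in $P$ to be
$$\mu(x)=\sum_{y\in P}\Pr[x\text{ beats }y],$$
where the term $y=x$ equals $1/2$. The score is nondecreasing in $\ell_x$. If $x$ is the $i$-th smallest element of $P$, then $|\mu(x)-(i-\frac12)|\le\delta/2$. If $P$ also contains elements of all the values $\ell_x-\delta,\dots,\ell_x+\delta$, then $\mu(x)=i-\frac12$.

**Lemma 16.** Let $s=|P|$ and $\Delta=s^{7/8}$. There is a procedure Select$(P,\tau)$ that uses $O(s^{2/3})$ crowd comparisons and has the following property. If at least $\Delta$ elements have score within $\eta$ of $\tau$, then with probability $1-O(1/s)$ it returns an element with score within $\eta+2\Delta$ of $\tau$.

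*Proof.* Draw $k=\lceil s^{1/3}\rceil$ uniformly random candidates. Compare each with $k$ uniformly random opponents, and estimate its score as $s$ times its fraction of wins. Return the candidate whose estimate is nearest to $\tau$.

By Hoeffding's inequality, all estimates are accurate to within $\Delta$, except with probability $2k\exp(-2s^{1/12})$. Some candidate has score within $\eta$ of $\tau$, except with probability $\exp(-s^{5/24})$. When both events hold, the conclusion follows. ∎

**Proof of Lemma 3.** Let $K_0$ be a large constant. We run quicksort, listing any set of size at most $K_0\delta$ in arbitrary order. For a set $P$ of larger size $s$, we take Select$(P,s/2)$ as the pivot and compare it once with each other element. We accept the split if both parts have size at most $s/2+\delta+4s^{7/8}$, and otherwise try again.

At least $s^{7/8}$ elements have score within $s^{7/8}+\delta/2$ of $s/2$. By Lemma 16 and Hoeffding's inequality for the pivot's number of wins, an attempt is accepted with probability $1-O(1/s)$. The expected cost of splitting $P$ is therefore $1+O(s^{-1/3})$ per element.

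For large $K_0$, each part of an accepted split has size at most
$$\frac s2\Big(1+10(\delta/s)^{1/8}\Big)\le\frac{3s}4.$$
Let $n=s_0>\dots>s_h>K_0\delta$ be the sizes of the split sets that contain a given element. They decrease geometrically, so $\sum_i(\delta/s_i)^{1/8}$ and $\sum_is_i^{-1/3}$ are both $O(1)$. The first bound gives $\delta\le s_h=O(n2^{-h})$, so $h\le\log(n/\delta)+O(1)$. The second then shows that the total expected cost is $n\log(n/\delta)+O(n)$.

Suppose $x$ is listed before $y$, and they do not belong to the same arbitrarily ordered set. Then some pivot separated them or is one of them. By Fact 2, $\ell_x\le\ell_y+2\delta$. The lemma follows with $D=(K_0+2)\delta$. ∎

**Proof of Lemma 5.** Let $P$ consist of the elements in the first $t+4\delta+D$ positions of the coarse list, other than $z_1,\dots,z_t$. Then $|P|\le4\delta+D$, and $P$ contains every $z_i$ with $t<i\le\min\{n,t+4\delta\}$. An element of $P$ can lose to $z_t$ exactly when it belongs to $B$.

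The *basic method* compares all of $P$ with $z_t$, in rounds, until $k$ different elements have lost. It never errs and takes $O(\log2\delta)$ expected rounds. This proves the first claim, and also the second when $\delta$ is bounded.

Now suppose $t+4\delta\le n$, and let $\delta$ be large enough that $\Delta=|P|^{7/8}\le\delta/8$. For $\delta<i\le3\delta$, the element $z_{t+i}$ has score exactly $i-\frac12$ in $P$. Let $y=\text{Select}(P,2\delta+4\Delta)$. By Lemma 16 with $\eta=\Delta$, its score lies in $[2\delta+\Delta,\,2\delta+7\Delta]$ with probability $1-O(1/\delta)$. Since scores are monotone, this implies
$$t+2\delta<\ell_y\le t+2\delta+8\Delta.\tag{2}$$

For each $x\in P\setminus\{y\}$, repeatedly compare $x$ with both $z_t$ and $y$. Stop when $x$ loses to $z_t$, when $x$ beats $y$, or after $\lceil2\log\delta\rceil$ repetitions. If $\delta$ elements have lost to $z_t$, they form $B$. Otherwise, run the basic method.

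Assume (2). A member of $B$ cannot beat $y$, and loses to $z_t$ with probability $1/2$ in each repetition. It takes $O(1)$ expected repetitions and is missed with probability at most $\delta^{-2}$. An element with $\ell_x\ge\ell_y-\delta$ also takes $O(1)$ expected repetitions. At most $8\Delta$ elements remain, and they cost $O(\Delta\log\delta)=O(\delta)$ in total.

The probability that (2) fails or that a member is missed is $O(1/\delta)$, and the expected cost in that case is $O(\delta\log\delta)$. The total expected cost is $O(\delta)$. ∎

**Proof of Lemma 4.** We guess the first $2\delta+1$ elements and then try to certify the guess. Each attempt costs $O(\delta\log2\delta)$, succeeds with probability at least $0.7$, and never certifies a wrong guess. We repeat until an attempt succeeds.

*Step 1: an initial segment.* If $n\le\delta+D$, let $Q=S$. Otherwise, let $y$ be the element in position $\delta+D+1$ of the coarse list, so that $\delta+1\le\ell_y\le\delta+2D+1$. Every element that $y$ can beat lies in the first $2\delta+3D+1$ positions. Compare $y$ with the element in each of those positions $O(\log2\delta)$ times. Let $Q$ consist of $y$ and the elements it has beaten.

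In either case $N=|Q|$ is $O(\delta)$. With probability at least $0.9$, we have $Q=\{z_1,\dots,z_N\}$ and $N\ge2\delta+1$. We analyze Step 2 under this assumption.

*Step 2: the guess.* This step is an instance of bipartite sorting in the sense of [8]. Give each $x\in Q$ two items on the real line: a *point* at $\ell_x$ and a *mark* at $\ell_x+\delta+\frac12$. The point of $x$ lies left of the mark of $y$ exactly when $y$ can beat $x$. We test this by asking whether $y$ wins at least one of two comparisons. The answer is positive with probability $0$, $3/4$, or $1$, and this probability is monotone in $\ell_y-\ell_x$.

A *run* is a maximal sequence of consecutive items of one kind. The first run consists of the points of $z_1,\dots,z_{\delta+1}$, and the last consists of the marks of $z_{N-\delta},\dots,z_N$. Between them come the singleton runs
$$\text{mark }z_1,\ \text{point }z_{\delta+2},\ \text{mark }z_2,\ \text{point }z_{\delta+3},\ \dots,\ \text{mark }z_{N-\delta-1},\ \text{point }z_N.$$
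Since $N\ge2\delta+1$, these identify every element of $Q$ except $z_{\delta+1}$, which is then known by elimination. So it suffices to find the list of runs.

We use noisy binary search in the following form [9, Theorem 1.1]; see also [7]. Suppose $k$ coins have monotone head probabilities, each at most $1/4$ or at least $3/4$. Then the place where they cross $1/2$ can be found with $O(\log(k/\eta))$ tosses and error probability at most $\eta$.

Insert the $2N$ items in random order, maintaining the list of runs of the inserted items. To insert $\alpha$, choose one representative from each run of the other kind, and locate $\alpha$ among them by noisy binary search. Then test $\alpha$ *directly* against every member of the at most two runs whose representatives are next to it. This determines which items of the other kind lie left of $\alpha$, and hence the new list of runs. With $O(\log N)$ comparisons each, every search and direct test has error probability at most $N^{-2}/100$. There are at most $3N^2$ of them, so some error occurs with probability at most $0.03$.

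We bound the number of direct tests in an execution without errors. Give the items independent uniform arrival times in $[0,1]$. Let $\alpha$ and $\beta$ be of different kinds, with $g$ runs of the final arrangement strictly between their runs. Divide those $g$ runs into three consecutive groups, each with at least $k=\lfloor g/6\rfloor$ items of each kind.

Suppose $\alpha$ arrives at time $\tau$, and the three groups already contain items of the kinds of $\alpha$, $\beta$, and $\alpha$, respectively. Then an entire run of $\beta$'s kind separates $\alpha$ from the run of $\beta$, so $\alpha$ is not tested directly against $\beta$. Such a test also requires that $\beta$ has arrived. Its probability is therefore at most
$$\int_0^13\tau(1-\tau)^k\,d\tau=O\big((g+1)^{-2}\big).$$

Pairs that involve a singleton run contribute $O(N)$ in total. The remaining $(\delta+1)^2$ pairs join the first and last runs. They have $g\ge2\delta$ and contribute $O(1)$. So there are $O(N)$ direct tests in expectation.

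We abandon the attempt if the answers do not fit the required pattern, or if Step 2 exceeds $CN\log N$ comparisons for a large constant $C$. By Markov's inequality, Step 2 returns the right guess with probability at least $0.9$.

*Step 3: the certificate.* Let the guess consist of the distinct elements $y_1,\dots,y_{2\delta+1}$. Let $P$ be the first $D+1$ elements of the coarse list, so that $z_1\in P$. We seek the following outcomes.

- (a) Each of $y_{\delta+1}$ and $y_{\delta+2}$ beats every other $y_i$, and loses to every other element of $P\setminus\{y_1\}$.
- (b) The element $y_1$ beats each of $y_2,\dots,y_{\delta+1}$.
- (c) For $2\le i\le\delta+1$, the element $y_i$ beats $y_{i+\delta}$.
- (d) For $2\le i\le\delta$, the element $y_{i+1}$ beats $y_{i+\delta}$.

We try each of these $O(\delta)$ outcomes $O(\log2\delta)$ times, and accept if each occurs at least once. If the guess is right, Fact 2 shows that all are possible, so we accept with probability at least $0.9$.

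Conversely, suppose all the outcomes occur. Some $y_i$ has value at least $2\delta+1$. By (a) and Fact 2, both $y_{\delta+1}$ and $y_{\delta+2}$ have value at least $\delta+1$, so one of them has value at least $\delta+2$. By (a) again, every element of $P\setminus\{y_1\}$ has value at least 2. Hence $y_1=z_1$.

By (b), the values of $y_2,\dots,y_{\delta+1}$ form the set $\{2,\dots,\delta+1\}$, and so $y_{\delta+1}=z_{\delta+1}$. By (a), the values of $y_{\delta+2},\dots,y_{2\delta+1}$ then form the set $\{\delta+2,\dots,2\delta+1\}$.

Outcome (c) gives $\ell_{y_{i+\delta}}\le\ell_{y_i}+\delta$ for $2\le i\le\delta+1$. The two sides have the same sum over $i$, so each inequality is an equality. Outcome (d) now gives $\ell_{y_i}\le\ell_{y_{i+1}}$ for $2\le i\le\delta$. Therefore $y_i=z_i$ for every $i\le2\delta+1$. ∎
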